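# The Limit of BALM with Accurately Solved Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines what the algorithm BALM of Del Bue, Xavier, Agapito and Paladini computes when its subproblems are solved accurately. Suppose that they are solved globally with vanishing error, that the data are complete, and that the constraint set is a closed cone or is compact. Then, for almost all data, the fitted matrices converge to the solution of an explicit relaxation of the intended problem. In nonrigid structure from motion and in photometric stereo, this limit is the truncated SVD, so the constraint has no effect. For cones, we prove related results for local subproblem solutions, and for the Gauss–Seidel inner loop with zero multiplier. We also give a modified Lagrangian, with the same projector and a fixed penalty, for which the first-order residuals of the constrained problem vanish without any boundedness assumption. Our negative results do not cover implementations that cap the number of inner sweeps.

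## 1 Introduction

The algorithm BALM [1] fits a product $SM$ to a partially observed matrix, with the blocks of $M$ constrained to a manifold. It keeps a copy $N$ of $M$ on the manifold and enforces $M=N$ by the method of multipliers. The companion report [2] proves first-order conditions at regular limit points of the inner loop and, if the multipliers are bounded, at limit points of the outer loop. It leaves open whether limit points exist, and hence whether the method solves the problem. The later theory known to us, for block descent [3, 4] and for nonconvex augmented Lagrangians [5, 6, 7], also concerns limit points or relies on boundedness.

We show that BALM with accurately solved subproblems typically solves a different problem, and we identify that problem.

- **Inner loop (section 2).** For a cone and a zero multiplier, the products $SM$ converge to an *unconstrained* low-rank fit whenever the loop starts in its basin. This holds even for a start at the constrained optimum.
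- **Outer loop, global solutions (section 3).** We compute the limiting cost, with no assumption on the multipliers, for cones and, with complete data, for compact sets. In all three applications of [1, 2], with enough blocks and for almost all data, the iterates have no limit point whose product is identifiable. For complete data, identifiable just means that the product has the prescribed rank.
- **Outer loop, local solutions (section 3).** For scale-invariant problems over cones, local subproblem minimizers make the normalized gradient of the *unconstrained* problem square summable. For the articulated manifold and almost all data, approaching an identifiable feasible point forces the penalty to diverge.
- **A repair (section 4).** A scale-invariant Lagrangian drives the constrained first-order residuals to zero with any number of inner sweeps. With global subproblem solutions and Gaussian noise, an explicit fixed penalty gives linear convergence to the constrained optimal value with high probability.

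It is well known that rescaling can defeat a penalty placed on one factor of a product, see e.g. [8]. What is new here is that, for cones, neither multipliers nor local minimization prevent this, and that with global solutions a compact manifold does not prevent it either.

## 2 Block coordinate descent

The problem behind BALM is

$$\text{minimize } F(SN)\quad\text{subject to } S\in\mathbb R^{n\times r},\ N=[N_1\cdots N_f]\in\mathcal M^f. \tag{1}$$

Here $\mathcal M\subset\mathbb R^{r\times p}$ is closed and nonempty, $m=fp$, and $r<\min\{n,m\}$. The data matrix $Y\in\mathbb R^{n\times m}$ is observed on a set $\Omega$ of entries, $P_\Omega$ sets the other entries to zero, and

$$E(X)=P_\Omega(Y-X),\qquad F(X)=\|E(X)\|^2.$$

Norms are Frobenius norms, except for the spectral norm $\|\cdot\|_2$. The data are *complete* if every entry is observed. "Almost all data" refers to Lebesgue measure on the observed entries. We write $\mathcal X$ for the set of feasible products $SN$, and $v^\star$ for the infimum in (1). We call $\mathcal M$ a *cone* if $t\mathcal M=\mathcal M$ for all $t>0$.

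**Critical points.** A matrix $X$ of rank at most $r$ is *critical* if

$$X^\top E(X)=0,\qquad E(X)X^\top=0. \tag{2}$$

These are first-order conditions for low-rank fitting without the manifold constraint. If $X$ has rank $r$, the tangent space $T_X$ to the rank-$r$ matrices has dimension $r(n+m-r)$, and (2) says that $E(X)\perp T_X$. We call $X$ *identifiable* if it has rank $r$ and $P_\Omega$ is injective on $T_X$. For complete data, every matrix of rank $r$ is identifiable.

**Gauss–Seidel iteration.** Let $Y(z)$ be the data matrix with its missing entries filled by the vector $z$. For $x=(z,S,M,N)$ with $N\in\mathcal M^f$, put

$$L_\sigma(x;R)=\|Y(z)-SM\|^2-\langle R,M-N\rangle+\frac\sigma2\|M-N\|^2. \tag{3}$$

Algorithm 2.1 of [2] passes from $x^l$ to $x^{l+1}$ by minimizing (3) exactly over $z$, $S$, $M$ and $N$, in this order. Ties may be broken arbitrarily.

**Theorem 1. (Limit of block coordinate descent)** *Let $\mathcal M$ be a cone and $\sigma>0$. Let $\{x^l\}$ be generated by the iteration above for $L=L_\sigma(\cdot\,;0)$, and put $X^l=S^lM^l$.*

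*(a) Suppose $\{X^l\}$ is bounded, as it always is for complete data. Then a subsequence converges to a critical point $\overline X$, and $L(x^l)$ decreases to $F(\overline X)$.*

*(b) Let $\mathcal C$ be the connected component of $\{X:\operatorname{rank}X\le r,\ F(X)\le L(x^0)\}$ that contains $X^0$. Suppose $\mathcal C$ is compact and contains only one critical point $\widehat X$. Then $X^l\to\widehat X$ and $M^l-N^l\to0$. If also $\widehat X\notin\mathcal X$, then $\{x^l\}$ has no limit point.*

The limit $\widehat X$ solves equations in which $\mathcal M$ does not appear, yet the residual $M^l-N^l$ monitored by BALM tends to zero. When $\widehat X\notin\mathcal X$, theorem 1 in [2] has no point to apply to, and the proof must work with unbounded factors.

**Proof of theorem 1:** Put

$$\widetilde X^l=S^{l+1}M^l,\qquad U^l=M^{l+1}-N^l,\qquad Y^l=Y(z^{l+1})=X^l+E(X^l).$$

The $S$-step lowers $L$ by $\|\widetilde X^l-X^l\|^2$. The $M$-step lowers it by at least $\|X^{l+1}-\widetilde X^l\|^2$. Since $L\ge0$, the numbers

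$$\delta_l=\|\widetilde X^l-X^l\|+\|X^{l+1}-\widetilde X^l\|$$

are square summable. For $l\ge1$, optimality of the steps gives

$$(Y^l-\widetilde X^l)(M^l)^\top=0, \tag{4}$$

$$2(S^{l+1})^\top(Y^l-X^{l+1})=\sigma U^l, \tag{5}$$

$$\langle M^l-N^l,N^l\rangle=0. \tag{6}$$

Equation (6) holds because $t=1$ minimizes $\|M^l-tN^l\|$ over $t>0$. It implies $\|N^l\|\le\|M^l\|$.

Assume that $\{X^l\}$ is bounded. By (4), $\langle Y^l-\widetilde X^l,\widetilde X^l\rangle=0$. Hence (5) yields, for some constant $C$,

$$2\langle U^l,M^{l+1}\rangle=\frac4\sigma\langle Y^l-X^{l+1},X^{l+1}\rangle\le C\delta_l.$$

Expanding $\|M^{l+1}-U^l\|^2=\|N^l\|^2\le\|M^l\|^2$, we obtain

$$\|M^{l+1}\|^2+\|U^l\|^2\le\|M^l\|^2+C\delta_l. \tag{7}$$

Let $B_j=\|M^1\|^2+C\sum_{l=1}^j\delta_l$. The Cauchy–Schwarz inequality, applied to a tail of the sum, shows that $B_j=o(\sqrt j)$. By (7), $\|M^{l+1}\|^2\le B_j$ for $l\le j$, and $\sum_{l=1}^j\|U^l\|^2\le B_j$. Therefore

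$$\frac1j\sum_{l=1}^j\big(1+\|M^{l+1}\|^2\big)\|U^l\|^2\le\frac{(1+B_j)B_j}{j}\to0.$$

So there is a subsequence along which $U^l\to0$, $\|M^{l+1}\|\|U^l\|\to0$, and $X^l$ converges to some $\overline X$. Along it, $\widetilde X^l$ and $X^{l+1}$ also tend to $\overline X$. From (4) and (5),

$$(Y^l-\widetilde X^l)(\widetilde X^l)^\top=0,\qquad 2(X^{l+1})^\top(Y^l-X^{l+1})=\sigma(M^{l+1})^\top U^l\to0.$$

Thus $\overline X$ is critical. The value of $L$ after the $M$-step is $\|Y^l-X^{l+1}\|^2+\frac\sigma2\|U^l\|^2$, which tends to $F(\overline X)$ along the subsequence. Since $L$ never increases, (a) follows.

For (b), note that $L$ is convex in each of $z$, $S$ and $M$. Hence $F(SM)\le L\le L(x^0)$ on the segment travelled by each of these steps. The $N$-step does not change the product. It follows that $X^l\in\mathcal C$ for all $l$, and (a) gives $L(x^l)\to F(\widehat X)$.

Every minimizer $X$ of $F$ on $\mathcal C$ is critical. Otherwise, for small $t>0$, one of the paths $X+tE(X)X^\top X$ and $X+tXX^\top E(X)$ would lower $F$ without leaving $\mathcal C$. So $\widehat X$ is the unique minimizer of $F$ on the compact set $\mathcal C$. The inequality

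$$F(X^l)+\frac\sigma2\|M^l-N^l\|^2\le L(x^l)\to F(\widehat X)$$

now gives $X^l\to\widehat X$ and $M^l-N^l\to0$. A limit point of $\{x^l\}$ would satisfy $\overline M=\overline N$, and therefore $\widehat X=\overline S\,\overline N\in\mathcal X$. ■

**Application to BALM.** We first make the hypothesis in (b) explicit. Let the data be complete, let $s_1\ge s_2\ge\cdots$ be the singular values of $Y$, and let $Y_r$ be its rank-$r$ truncated SVD. By (2), a critical $X$ and its residual have orthogonal row spaces and orthogonal column spaces, so they divide the nonzero singular values of $Y$ between them. Consequently, $X^l\to Y_r$ whenever

$$L(x^0)<F(Y_r)+s_r^2-s_{r+1}^2. \tag{8}$$

For example, let $Y=X_0+Z$ with $X_0\in\mathcal X$, where $\|Z\|$ is less than half the $r$th singular value of $X_0$. Then $\|Z\|<s_r$. So (8) holds for every start with $M^0=N^0$ and $F(S^0N^0)\le\|Z\|^2$. This includes the true factors and every solution of (1).

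With missing data, (b) applies if $X_0$ is identifiable, $Z$ is small enough, and the start consists of the true factors and missing entries. Indeed, $F$ is then strictly convex on a fixed coordinate ball around $X_0$ in the rank-$r$ manifold, and exceeds $L(x^0)$ on its boundary.

Next, we show that the limit is typically infeasible. The three constraint sets are as follows. We restore the points removed in [2], so that the sets are closed.

1. **Nonrigid structure from motion.** $\mathcal M=\{t\otimes Q: t\in\mathbb R^d,\ Q\in\mathbb R^{3\times2},\ Q^\top Q=I_2\}$. This is a cone of dimension $d+3$, with $r=3d$ and $p=2$.
2. **Articulated structure from motion.** $\mathcal M=\{[h\ A\ B]^\top: hh^\top+AA^\top=hh^\top+BB^\top=I_2\}$, where $h\in\mathbb R^2$ and $A,B\in\mathbb R^{2\times2}$. This is a compact set of dimension $4$, with $r=5$ and $p=2$.
3. **Photometric stereo.** $\mathcal M=\{\rho(1,\nu):\rho\in\mathbb R,\ \nu\in\mathbb R^3,\ \|\nu\|=1\}$. This is a cone of dimension $3$, with $r=4$ and $p=1$.

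**Lemma 1.** *The following statements hold for almost all data.*

*(a) In cases 1 and 3, if $f(rp-\dim\mathcal M)>r^2$, then no identifiable critical point lies in the closure of $\mathcal X$.*

*(b) In cases 1 and 3, if $f\ge r^2+r$, then $S^\top E(SN)$ has rank $r$ at every local minimizer $(S,N)$ of (1) with $SN$ identifiable.*

*(c) In case 2, let $f\ge6$. If $N\in\mathcal M^f$, $SN$ is identifiable and $E(SN)N^\top=0$, then the last four rows of $S^\top E(SN)$ are not all zero.*

**Proof of lemma 1:** In each part, we write the exceptional data as $P_\Omega X+E$, with $E$ supported on $\Omega$, and show that they form a semialgebraic set of dimension less than $|\Omega|$. See [9] for the standard facts on dimension. For identifiable $X$, the matrices $E\perp T_X$ supported on $\Omega$ form a space of dimension

$$e=|\Omega|-r(n+m-r).$$

(a) The closure of $\mathcal X$ has dimension at most $nr+f\dim\mathcal M$. Adding $e$ gives $|\Omega|+r^2-f(rp-\dim\mathcal M)<|\Omega|$.

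(b) Let $G=S^\top E$, with blocks $G_i$. At a local minimizer, $EN^\top=0$, and $G_i$ is normal to $\mathcal M$ at $N_i$ whenever $N_i\ne0$. If $N_i=0$, then $G_i=0$, because $\mathcal M=-\mathcal M$ spans $\mathbb R^{r\times p}$.

The set $\mathcal M\setminus\{0\}$ is a smooth manifold by [2]. Being semialgebraic, it is analytic [9]. Its normal bundle has dimension $rp$. Fix a unit vector $w\in\mathbb R^r$. The function $w^\top G_i$ does not vanish identically on any component of this bundle:

- In case 1, the manifold is connected, and $t\otimes(Q\operatorname{diag}(1,-1))$ is normal at $t\otimes Q$. The first columns of these matrices span $\mathbb R^{3d}$.
- In case 3, the normals $(1,-\nu)$ occur on both components and span $\mathbb R^4$.

So the admissible pairs $(N_i,G_i)$ with $w^\top G_i=0$ form a set of dimension at most $rp-1$. Given $(S,N,G)$, the equations $EN^\top=0$ and $S^\top E=G$ leave at most $e$ dimensions for $E$. Counting $w$, $S$, $(N,G)$ and $E$, we get at most

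$$(r-1)+nr+f(rp-1)+e=|\Omega|+r^2+r-1-f<|\Omega|.$$

(c) Let $S'$ consist of the last four columns of $S$. An exceptional $E$ is orthogonal to all matrices $VN+S'Z$. These form a subspace of $T_{SN}$ of dimension $5n+4(m-5)$, on which $P_\Omega$ is injective. The pair $(S,N)$ contributes $5n+4f$ dimensions. Since $m=2f$, the total is $|\Omega|+20-4f<|\Omega|$. ■

Consider cases 1 and 3, with $f$ as in lemma 1(a). For almost all complete data, every start satisfying (8) gives an inner loop with no limit point, whose products converge to the infeasible matrix $Y_r$.

## 3 BALM

As in [2], we place the outer loop in the general setting

$$\text{minimize }\varphi(x_1,x_2)\quad\text{subject to } x_2=x_3,\ x_3\in\Gamma, \tag{9}$$

where $x_1\in\mathbb R^{n_1}$, $x_2\in\mathbb R^{n_2}$, and $\Gamma\subset\mathbb R^{n_2}$ is nonempty. With $u=x_2-x_3$, let

$$L_\sigma(x;\lambda)=\varphi(x_1,x_2)-\langle\lambda,u\rangle+\frac\sigma2\|u\|^2,\qquad x_3\in\Gamma.$$

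BALM is the case $x_1=(z,S)$, $x_2=M$, $x_3=N$, $\lambda=R$, $\Gamma=\mathcal M^f$ and $\varphi=\|Y(z)-SM\|^2$.

**Algorithm 3.1 (outer loop of [1, 2])**

1. Choose $x^0$, $\lambda^0$, $\sigma^0>0$, $\gamma>1$ and $0<\eta<1$. Put $\epsilon_{\rm best}=+\infty$.
2. For $k=0,1,\dots$, obtain $x^{k+1}$ from the subproblem of minimizing $L_{\sigma^k}(\cdot\,;\lambda^k)$. Then:
   - If $\|u^{k+1}\|^2<\eta\,\epsilon_{\rm best}$, take a *multiplier step*: $\lambda^{k+1}=\lambda^k-\sigma^ku^{k+1}$, $\sigma^{k+1}=\sigma^k$, $\epsilon_{\rm best}=\|u^{k+1}\|^2$.
   - Otherwise, take a *penalty step*: $\lambda^{k+1}=\lambda^k$, $\sigma^{k+1}=\gamma\sigma^k$.

We abbreviate $\varphi^k=\varphi(x_1^k,x_2^k)$ and

$$a_k=\frac{\|\lambda^k\|}{\sqrt{\sigma^k}},\qquad \tilde a_k=\frac{\|\lambda^k-\sigma^ku^{k+1}\|}{\sqrt{\sigma^k}},\qquad b_k=\sqrt{\sigma^k}\,\|u^{k+1}\|.$$

A multiplier step gives $a_{k+1}=\tilde a_k$, and a penalty step gives $a_{k+1}=a_k/\sqrt\gamma$. Completing the square,

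$$L_{\sigma^k}(x^{k+1};\lambda^k)=\varphi^{k+1}+\tfrac12(\tilde a_k^2-a_k^2). \tag{10}$$

**Global solutions of the subproblems.** A subproblem need not attain its infimum, so we ask only that

$$L_{\sigma^k}(x^{k+1};\lambda^k)\le\inf L_{\sigma^k}(\cdot\,;\lambda^k)+\varepsilon_k,\qquad\varepsilon_k\to0. \tag{11}$$

Define

$$v^\sharp=\lim_{\rho\downarrow0}\ \inf\{\varphi(x_1,x_2):\operatorname{dist}(x_2,\Gamma)<\rho\}.$$

**Theorem 2. (Limiting cost)** *If $\varphi$ is bounded below and (11) holds, then $u^k\to0$ and $\varphi^k\to v^\sharp$.*

The number $v^\sharp$ is the asymptotic optimal value in Rockafellar's duality theory [10]. Convergence without bounded multipliers is known for other conditional update rules, see [11]. We give a proof for the rule in algorithm 3.1.

**Proof of theorem 2:** There are points with $u\to0$ and $\varphi\to v^\sharp$, so every subproblem has infimum at most $v^\sharp$. By (10),

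$$\varphi^{k+1}+\tfrac12(\tilde a_k^2-a_k^2)\le v^\sharp+\varepsilon_k. \tag{12}$$

Also, $\liminf\varphi^k\ge v^\sharp$ along any subsequence on which $u^k\to0$. We distinguish two cases.

1. *There are finitely many penalty steps.* Then $\sigma^k$ is eventually constant, $u^k\to0$ geometrically, and $\lambda^k$ converges. Hence $\tilde a_k^2-a_k^2\to0$, and (12) finishes the proof.

2. *There are infinitely many penalty steps.* We show that $a_k\to0$. If there are infinitely many multiplier steps, then $u^{k+1}\to0$ along them. So (12) provides a nonincreasing sequence $\omega_k\to0$ such that $a_{k+1}\le a_k+\omega_k$ at every multiplier step.

   Split the iterations into runs, each made of multiplier steps $k,\dots,k'-1$ (possibly none) followed by a penalty step $k'$. At a multiplier step $k+j$ of the run,

   $$b_{k+j}\le\eta^{j/2}b_k\le\eta^{j/2}(2a_k+\omega_k),\qquad a_{k+j+1}\le a_{k+j}+\min\{\omega_k,b_{k+j}\}.$$

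   Choose $J$ so large that $c=\eta^{J/2}/(1-\sqrt\eta)$ satisfies $1+2c<\sqrt\gamma$. Use the first entry of the minimum for $j<J$ and the second for $j\ge J$. This gives

   $$a_i\le(1+2c)a_k+(J+c)\omega_k\qquad(k\le i\le k').$$

   The next run starts with $a_{k'+1}=a_{k'}/\sqrt\gamma$. Hence $a_k\to0$ along the starts of the runs, and then along the whole sequence.

   Now (12) shows that $\limsup\varphi^k\le v^\sharp$ and that $\tilde a_k$ is bounded. Finally, $\|u^{k+1}\|\le(a_k+\tilde a_k)/\sqrt{\sigma^k}\to0$. ■

**Application to BALM.** Define the relaxed model

$$\mathcal X^\sharp=\left\{X\in\mathbb R^{n\times m}:\ \operatorname{rank}\begin{bmatrix}X\\N\end{bmatrix}\le r\ \text{ for some }N\in\mathcal M^f\right\}. \tag{13}$$

It contains $\mathcal X$. A matrix $N$ of rank $r$ contributes exactly the products $SN$. A matrix $N$ of rank $r-j$ contributes these products plus arbitrary matrices of rank at most $j$. So the rank-deficient factors, although they form a null set, can enlarge the model considerably.

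**Theorem 3. (Limit of BALM)** *Let BALM satisfy (11). Then $M^k-N^k\to0$ and*

$$F(S^kM^k)\to v^\sharp\le\inf_{\mathcal X^\sharp}F.$$

*Equality holds if $\mathcal M$ is a cone, and also if $\mathcal M$ is compact and the data are complete. If $\mathcal M$ is a cone or is compact, then for almost all complete data $S^kM^k$ converges to the point of $\mathcal X^\sharp$ nearest to $Y$.*

**Proof of theorem 3:** Since $F(SM)=\min_z\|Y(z)-SM\|^2$, the two limits follow from theorem 2 and the definition of $v^\sharp$.

Let $X$ and $N$ be as in (13). Choose $V\in\mathbb R^{r\times m}$ whose row space contains the rows of both, and write $X=TV$ and $N=GV$. Take invertible matrices $G_j\to G$. Then

$$M_j=G_jV\to N,\qquad (TG_j^{-1})M_j=X.$$

Hence $v^\sharp\le F(X)$.

If $\mathcal M$ is a cone, then $0\in\mathcal M$. So $\mathcal X^\sharp$ consists of all matrices of rank at most $r$, and equality is immediate.

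For complete data, the products $S^kM^k$ are bounded. If $\mathcal M$ is compact, then so is $\mathcal M^f$, and the pairs $(S^kM^k,M^k)$ are bounded. Each limit point $(X,N)$ of these pairs has $N\in\mathcal M^f$ and satisfies the rank condition in (13). Thus, for both cones and compact sets, every limit point of the products lies in $\mathcal X^\sharp$ and has cost $v^\sharp$. This proves equality and shows that these limit points are nearest to $Y$.

In both cases $\mathcal X^\sharp$ is closed. Its nearest point is unique wherever the distance function is differentiable, which is almost everywhere. ■

**Corollary 1.** *In each of the three applications, let $f$ be as in lemma 1(a) or 1(c), and let BALM satisfy (11). For almost all data:*

*(i) The iterates have no limit point with an identifiable product.*

*(ii) If (1) has a solution with an identifiable product, then $v^\sharp<v^\star$.*

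*(iii) In cases 1 and 3 with complete data, $S^kM^k\to Y_r$, $v^\sharp<v^\star$, and the iterates have no limit point at all.*

**Proof of corollary 1:** A limit point gives a matrix $X=SN\in\mathcal X$ with $F(X)=v^\sharp$. So does a solution of (1), if $v^\star=v^\sharp$. By theorem 3, such an $X$ minimizes $F$ on $\mathcal X^\sharp$. We show that it cannot be identifiable.

In cases 1 and 3, $X$ is critical, and lemma 1(a) applies.

In case 2, replacing each block $[h\ A\ B]^\top$ of $N$ by $[h\ A\ A]^\top$ gives another point of $\mathcal M^f$. Hence $SM\in\mathcal X^\sharp$ for every $M$ that has the same first three rows as $N$. In other words, *the relaxation may drop the constraint on the second body*. Using $[h\ B\ B]^\top$, it may instead drop the constraint on the first. Minimality therefore makes the last four rows of $S^\top E(X)$ vanish. Varying $S$ gives $E(X)N^\top=0$, and lemma 1(c) applies.

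This proves (i) and (ii). For (iii), $Y_r$ is almost always the unique best approximation of rank at most $r$, and it has rank $r$. By lemma 1(a), it lies outside the closure of $\mathcal X$. ■

**Local solutions of the subproblems.** One might hope that a local solver stays near the constrained solution and never finds the relaxation. Under the following assumptions on (9), this hope fails.

- A) The set $\Gamma$ is a cone and $\varphi$ is twice continuously differentiable.
- B) There are maps $\tau_t:\mathbb R^{n_1}\to\mathbb R^{n_1}$, smooth in $t>0$, with $\tau_1$ the identity and $\varphi(\tau_tx_1,tx_2)=\varphi(x_1,x_2)$.

Call $x$ a *first-order point* of a subproblem if $L_\sigma$ has zero derivative at $x$ along every smooth curve through $x$ in $\mathbb R^{n_1}\times\mathbb R^{n_2}\times\Gamma$. Call it a *second-order point* if, in addition, the second derivatives along these curves are nonnegative. Every local minimizer is a second-order point.

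**Theorem 4. (Local solutions under scale invariance)** *Let A and B hold, and let each $x^{k+1}$ in algorithm 3.1 be a first-order point of its subproblem.*

*(a) The norms $\|\lambda^k\|$ are nonincreasing, and $\sum_kb_k^2\le\frac{\gamma}{\gamma-1}a_0^2$. In particular, $u^k\to0$.*

*(b) If $L_{\sigma^k}(x^{k+1};\lambda^k)\le L_{\sigma^k}(x^k;\lambda^k)$ for all $k$, then $\varphi^k\le L_{\sigma^0}(x^0;\lambda^0)+\gamma a_0^2$ for all $k\ge1$.*

*(c) If each $x^{k+1}$ is a second-order point, and $\beta_k>0$ satisfies $\nabla^2_{x_2}\varphi(x_1^k,x_2^k)\preceq\beta_kI$, then*

$$\sum_{k\ge1}\frac{\|\nabla_{x_2}\varphi(x_1^k,x_2^k)\|^2}{\beta_k}\le\frac{\gamma}{\gamma-1}\,\frac{\|\lambda^0\|^2}{\sigma^0}. \tag{14}$$

Part (a) shows that the hypothesis of theorem 2 in [2], bounded multipliers, holds automatically here. At a constrained solution, $\nabla_{x_2}\varphi$ is only required to be normal to $\Gamma$. In (14) the whole normalized gradient tends to zero.

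**Proof of theorem 4:** Consider one subproblem, drop the indices, and put $g=\nabla_{x_2}\varphi(x_1,x_2)$. For $\xi\in\mathbb R^{n_2}$ and small $s$, let $t=1/(1+s)$ and take the curve

$$x(s)=(\tau_tx_1,\ tx_3+u+s\xi,\ tx_3).$$

By assumption B, the value of $L_\sigma$ on it is

$$\psi(s)=\varphi\big(x_1,\ x_2+s(u+\xi)+s^2\xi\big)-\langle\lambda,u+s\xi\rangle+\frac\sigma2\|u+s\xi\|^2.$$

Thus $\psi'(0)=\langle g,u\rangle+\langle g-\lambda+\sigma u,\xi\rangle$. As this vanishes for every $\xi$,

$$\lambda=g+\sigma u,\qquad\langle g,u\rangle=0. \tag{15}$$

Hence $a_k^2=\tilde a_k^2+b_k^2$, and $\|\lambda^{k+1}\|\le\|\lambda^k\|$. At a multiplier step, $b_k^2=a_k^2-a_{k+1}^2$. At a penalty step, $b_k^2\le a_k^2=\frac\gamma{\gamma-1}(a_k^2-a_{k+1}^2)$. Summation proves (a).

For (b), updating $(\lambda^k,\sigma^k)$ raises the Lagrangian at $x^{k+1}$ by $b_k^2$ at a multiplier step, and by $(\gamma-1)b_k^2/2$ at a penalty step. In both cases the increase is at most $\gamma(a_k^2-a_{k+1}^2)$. By (10) and induction,

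$$\varphi^{k+1}-\tfrac12b_k^2=L_{\sigma^k}(x^{k+1};\lambda^k)\le L_{\sigma^0}(x^0;\lambda^0)+\gamma(a_0^2-a_k^2).$$

Since $b_k\le a_k$, this gives (b).

For (c), the condition $\psi''(0)\ge0$ implies

$$\beta\|u+\xi\|^2+2\langle g,\xi\rangle+\sigma\|\xi\|^2\ge0.$$

Take $\xi=-(\beta u+g)/(\beta+\sigma)$. By (15), the left side equals $(\beta\sigma\|u\|^2-\|g\|^2)/(\beta+\sigma)$. So the term of (14) with index $k+1$ is at most $b_k^2$, and (a) completes the proof. ■

**Application to BALM.** When $\mathcal M$ is a cone, assumptions A and B hold with $\tau_t(z,S)=(z,S/t)$, for any pattern of missing entries. Parts (a) and (b) cover first-order points obtained by descent from the previous iterate. They show that no limit point exists if

$$L_{\sigma^0}(x^0;R^0)+\gamma\|R^0\|^2/\sigma^0<v^\star,$$

however large the penalty later becomes.

From now on, suppose that the subproblems are solved to second order. Write $E^k=E(S^kM^k)$. Stationarity in $z$ and $S$ gives $Y(z^k)-S^kM^k=E^k$ and $E^k(M^k)^\top=0$.

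1. **Nonrigid structure from motion and photometric stereo.** Take $\beta_k=2\|S^k\|_2^2$ in (14), omitting any terms with $S^k=0$. Then

   $$\sum_{k\ge1}\frac{\|(S^k)^\top E^k\|^2}{\|S^k\|_2^2}\le\frac{\gamma\,\|R^0\|^2}{2(\gamma-1)\,\sigma^0}. \tag{16}$$

   So, for any scale factors $t_k>0$, every limit point of $(S^k/t_k,\,t_kM^k)$ has a critical product.

   Moreover, *for $f\ge r^2+r$ and almost all data, the products $S^kM^k$ do not accumulate at any identifiable $\overline X=\overline S\,\overline N$ for which $(\overline S,\overline N)$ is a local minimizer of (1).*

   To see this, suppose a subsequence converges to such an $\overline X$. Along it, the column space of $S^k$ converges to that of $\overline X$. By (16), a leading unit left singular vector $q^k$ of $S^k$ satisfies $(q^k)^\top E^k\to0$. A limit point of $q^k$ has the form $\overline Sw$ with $w\ne0$. Then $w^\top\overline S^\top E(\overline X)=0$, contrary to lemma 1(b).

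2. **Articulated structure from motion.** This set is not a cone, but it has a rotational symmetry. Let $J$ be the $2\times2$ rotation by a right angle, and let $H=\operatorname{diag}(0,J,J)$. Then $e^{sH}\mathcal M=\mathcal M$. At a second-order point, put $U=M-N$ and $G=-2S^\top E(SM)$. The curve

   $$\big(z,\ Se^{-sH},\ e^{sH}N+U+s\Xi,\ e^{sH}N\big)$$

   has product $S(N+e^{-sH}(U+s\Xi))$. The second-order condition along it reads

   $$2\|S(\Xi-HU)\|^2+\langle G,H^2U-2H\Xi\rangle+\sigma\|\Xi\|^2\ge0.$$

   Let $\alpha=\|H^\top G\|$ and $\beta=4\|S\|_2^2$, and take $\Xi=H^\top G/(\sigma+\beta)$. Since $\|HU\|\le\|U\|$, we get $\alpha^2/(\sigma+\beta)\le\alpha\|U\|+\beta\|U\|^2$. This fails if $\alpha>(\sigma+2\beta)\|U\|$, so

   $$2\|H^\top S^\top E(SM)\|\le\big(\sigma+8\|S\|_2^2\big)\|M-N\|. \tag{17}$$

   Let $f\ge6$, and let a subsequence converge to a point with $\overline M=\overline N$ and an identifiable product. For almost all data, lemma 1(c) shows that the left side of (17) has a positive limit. Hence $\sigma^{k-1}\|M^k-N^k\|$ stays away from zero along the subsequence. *The penalty must diverge, and the infeasibility decays no faster than $1/\sigma$, whatever the multipliers are.*

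## 4 A scale-invariant variant

Normalizing $N$ is not a sufficient remedy. In photometric stereo, every rank-one matrix $qb^\top$ with $q\in\mathcal M$ lies in $\mathcal M^f$. So (13) still contains every matrix of rank at most $r$ after adding the constraint $\|N\|=1$.

Instead, we weight the penalty by $\|S\|^2$ and write the multiplier as $R=S^\top\Lambda$, with $\Lambda$ supported on $\Omega$:

$$K(S,M,N;\Lambda)=F(SM)-\langle\Lambda,S(M-N)\rangle+\frac\sigma2\|S\|^2\|M-N\|^2+\frac4\sigma\|\Lambda+2E(SM)\|^2. \tag{18}$$

This function is unchanged by $(S,M,N)\mapsto(S/t,tM,tN)$. It is a convex quadratic in $S$ and in $M$ separately. For $S\ne0$, minimizing it over $N$ means projecting $M-S^\top\Lambda/(\sigma\|S\|^2)$ onto $\mathcal M^f$, so the projector is the one BALM uses. Below, $\mathcal M$ is any nonempty closed set.

**Algorithm 4.1 (scale-invariant BALM)**

1. Fix $\sigma\ge16$. Choose $S^0$ and $M^0=N^0\in\mathcal M^f$ with $F(S^0N^0)<F(0)$.
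2. For $k=0,1,\dots$, put $\Lambda^k=-2E(S^kM^k)$. Obtain $(S^{k+1},M^{k+1},N^{k+1})$ from the subproblem of minimizing $K_k=K(\cdot\,;\Lambda^k)$ subject to $N\in\mathcal M^f$.

Let $\mathcal N(N)$ be the cone of matrices $t(V-N)$, where $t\ge0$ and $N$ is a point of $\mathcal M^f$ nearest to $V$. At smooth points, it is the normal space.

**Theorem 5. (Convergence of the variant)**

*(a) Let each subproblem receive any finite, positive number of Gauss–Seidel sweeps, in the order $N,S,M$, starting from the current iterate. Let $\widetilde N^k$ be the result of the first $N$-step, and let $\widetilde E^k=E(S^k\widetilde N^k)$. Then $\{\Lambda^k\}$ is bounded, $F(S^kN^k)\le F(S^0N^0)$, and the three sequences*

$$\|S^k\|\,\|M^k-\widetilde N^k\|,\qquad\frac{\operatorname{dist}\big((S^k)^\top\widetilde E^k,\ \mathcal N(\widetilde N^k)\big)}{\|S^k\|},\qquad\frac{\|\widetilde E^k(\widetilde N^k)^\top\|}{\|\widetilde N^k\|} \tag{19}$$

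*are square summable.*

*(b) Let the data be a matrix in $\mathcal X$ plus independent centered Gaussian errors of any common positive variance. Let $0<\delta<1$ and $\sigma\ge128|\Omega|/\delta$. With probability at least $1-\delta$, the following holds. The closure of $P_\Omega\mathcal X$ has a unique point $W^\star$ nearest to $P_\Omega Y$. Every run that minimizes $K_k$ globally to within $\varepsilon_k$ satisfies*

$$e_{k+1}\le\frac{e_k}2+\frac{\sigma\varepsilon_k}{32},\qquad F(S^{k+1}N^{k+1})-v^\star\le\frac{16e_k}\sigma+\varepsilon_k,$$

*where $e_k=\|P_\Omega(S^kM^k)-W^\star\|^2$. In particular, both errors are $O(2^{-k})$ if $\varepsilon_k=O(3^{-k})$.*

The last two quantities in (19) are scale-invariant first-order residuals of (1), evaluated at feasible points. Part (a) does not assert that the factors converge. Part (b) uses the same kind of global solver as theorem 3, so it is not a complexity bound. Its penalty does not depend on $\mathcal M$ or on the noise level, and it does not require (1) to attain its infimum.

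The last term of (18) is in the spirit of Di Pillo and Grippo [12]. The weight $\|S\|^2$ plays the role of the blockwise Lipschitz constant in [13]. The descent argument for (a) follows the usual analysis of nonconvex splitting methods, as in [14]. For (b) we need the next lemma, whose proof uses Minty's parametrization of monotone maps [15].

**Lemma 2.** *Let $\mathcal A\subset\mathbb R^q$ be closed. Let $y$ be a nondegenerate isotropic Gaussian vector centered at a point of $\mathcal A$, and let $0<\theta\le1/2$. With probability at least $1-2q\theta$, there is $a^\star\in\mathcal A$ such that*

$$\|y-a\|^2\ge\|y-a^\star\|^2+\theta\|a-a^\star\|^2\qquad\text{for all }a\in\mathcal A. \tag{20}$$

**Proof of lemma 2:** Place the center at $0\in\mathcal A$. Let $\mathcal G$ be the closed set of $y$ for which (20) holds. On $\mathcal G$ the point $a^\star$ is unique, and we define $\zeta(y)$ by

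$$y=(1-\theta)\zeta+\theta a^\star.$$

Expanding the squares, (20) becomes $2\langle\zeta-a^\star,a-a^\star\rangle\le\|a-a^\star\|^2$. This says precisely that $a^\star$ is a point of $\mathcal A$ nearest to $\zeta$. Every point has a nearest point, so $\zeta$ maps $\mathcal G$ onto $\mathbb R^q$.

Nearest points satisfy $\langle a_1^\star-a_2^\star,\zeta_1-\zeta_2\rangle\ge0$. Hence $\langle y_1-y_2,\zeta_1-\zeta_2\rangle\ge(1-\theta)\|\zeta_1-\zeta_2\|^2$, and $\zeta$ is Lipschitz with constant $1/(1-\theta)$. Since $0\in\mathcal A$, we also have

$$\|y\|\le\|\zeta\|+\theta\|\zeta-a^\star\|\le(1+\theta)\|\zeta\|.$$

Write the Gaussian density as $g(\|y\|)$, with $g$ decreasing. The area formula for Lipschitz maps gives

$$(1+\theta)^{-q}=\int_{\mathbb R^q}g\big((1+\theta)\|\zeta\|\big)\,d\zeta\le(1-\theta)^{-q}\int_{\mathcal G}g(\|y\|)\,dy.$$

So $\mathcal G$ has probability at least $\big(\frac{1-\theta}{1+\theta}\big)^q\ge1-2q\theta$. ■

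**Proof of theorem 5:** Put $\mu=16/\sigma\le1$, and define

$$W=P_\Omega(SM),\qquad D=P_\Omega(S(M-N)),\qquad\pi=\|S\|\|M-N\|\ge\|D\|,$$

$$\Psi=F(SN)-\|D\|^2+\frac\sigma2\pi^2.$$

Substituting $\Lambda^k=2(W^k-P_\Omega Y)$ in (18) gives

$$K_k=\Psi+2\langle W-W^k,D\rangle+\mu\|W-W^k\|^2. \tag{21}$$

The last two terms add up to at least $-\|D\|^2/\mu$. Since $\sigma\ge16$,

$$K_k\ge F(SN)+\frac{3\sigma}8\pi^2. \tag{22}$$

*Part (a).* After any $M$-step,

$$2(1+\mu)S^\top(W-W^k)+\sigma\|S\|^2(M-N)=0,\qquad\text{so}\qquad\pi\le\frac4\sigma\|W-W^k\|. \tag{23}$$

By (21), $K_k\ge\Psi$ at such a point. At the start of subproblem $k$, the value of $K_k$ is $\Psi^k$, the value of $\Psi$ at the $k$th iterate. Therefore $\Delta_k=\Psi^k-\Psi^{k+1}$ is at least the total decrease of $K_k$ during that subproblem, and

$$\sum_k\Delta_k\le\Psi^0=F(S^0N^0).$$

By (22), all inner iterates satisfy $F(SN)+\frac{3\sigma}8\pi^2\le\Psi^0$. This gives the bound on the cost, and it bounds $\|\Lambda^k\|\le2\sqrt{F(S^kN^k)}+2\pi^k$. It also gives

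$$\|S\|\|N\|\ge\|P_\Omega(SN)\|\ge c_0:=\sqrt{F(0)}-\sqrt{\Psi^0}>0. \tag{24}$$

So $S$ and $N$ never vanish. The $S$- and $M$-steps exist because they minimize convex quadratics that are bounded below.

Fix $k$ and drop it from the notation. Let the first sweep take $(S,M,N)$ to $(S',M',\widetilde N)$, and let $W'=P_\Omega(S'M')$. The decreases in its $S$- and $M$-steps show that

$$\|P_\Omega((S'-S)M)\|^2+\|P_\Omega(S'(M'-M))\|^2+\frac\sigma2\Big(\|S'-S\|^2\|M-\widetilde N\|^2+\|S'\|^2\|M'-M\|^2\Big)\le\Delta.$$

Hence $\|W'-W\|\le\sqrt{2\Delta}$, and (23) yields $\|S'\|\|M'-\widetilde N\|\le\sqrt{2\Delta/\sigma}$. By the triangle inequality,

$$\tilde\pi:=\|S\|\|M-\widetilde N\|\le\|S'-S\|\|M-\widetilde N\|+\|S'\|\|M'-M\|+\|S'\|\|M'-\widetilde N\|\le4\sqrt{\Delta/\sigma}.$$

This handles the first sequence in (19).

The $N$-step gives $\sigma\|S\|^2(M-\widetilde N)-S^\top\Lambda\in\mathcal N(\widetilde N)$. Also $\|\Lambda+2\widetilde E\|\le2\tilde\pi$. Thus

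$$\operatorname{dist}\big(2S^\top\widetilde E,\ \mathcal N(\widetilde N)\big)\le(\sigma+2)\,\tilde\pi\,\|S\|,$$

which handles the second sequence.

For the third, let $C$ denote constants independent of $k$. By (24), $\|M-\widetilde N\|\le\tilde\pi\|\widetilde N\|/c_0\le C\|\widetilde N\|$. At $(S,M,\widetilde N)$, the gradient of $K_k$ in $S$ is

$$\Lambda\widetilde N^\top+\sigma\|M-\widetilde N\|^2S.$$

The Hessian in $S$ has norm at most $4\|M\|^2+\sigma\|M-\widetilde N\|^2\le C\|\widetilde N\|^2$. Since exact minimization in $S$ gains at most $\Delta$, this gradient has norm at most $C\sqrt\Delta\,\|\widetilde N\|$. Its second term has norm $\sigma\tilde\pi\|M-\widetilde N\|\le C\sqrt\Delta\,\|\widetilde N\|$. Using $\|\Lambda+2\widetilde E\|\le2\tilde\pi$ again, we obtain $\|\widetilde E\widetilde N^\top\|\le C\sqrt\Delta\,\|\widetilde N\|$. This proves (a).

*Part (b).* Apply lemma 2 to the closure of $P_\Omega\mathcal X$, with $q=|\Omega|$ and $\theta=64/\sigma$. Then (20) holds with probability at least $1-\delta$, and we put $W^\star=a^\star$.

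Taking $M=N$ and letting $P_\Omega(SN)\to W^\star$ in (21) shows that $\inf K_k\le v^\star+\mu e_k$. At the next iterate, let $\alpha=\|P_\Omega(SN)-W^\star\|$. Inequalities (20) and (22) give

$$\theta\alpha^2+\frac{3\sigma}8\pi^2\le F(SN)-v^\star+\frac{3\sigma}8\pi^2\le\mu e_k+\varepsilon_k.$$

This contains the bound on the cost. By the Cauchy–Schwarz inequality,

$$e_{k+1}\le(\alpha+\pi)^2\le\Big(\frac1\theta+\frac8{3\sigma}\Big)(\mu e_k+\varepsilon_k)\le\frac\sigma{32}(\mu e_k+\varepsilon_k)=\frac{e_k}2+\frac{\sigma\varepsilon_k}{32}.\qquad■$$

## References

[1] A. Del Bue, J. Xavier, L. Agapito and M. Paladini, "Bilinear modeling via augmented Lagrange multipliers (BALM)", *IEEE Trans. Pattern Anal. Mach. Intell.* 34, 2012.

[2] J. Xavier, A. Del Bue, L. Agapito and M. Paladini, "Convergence analysis of BALM", report, 2011.

[3] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion", *SIAM J. Imaging Sci.* 6, 2013.

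[4] L. Peng and R. Vidal, "Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples", arXiv:2305.14744.

[5] E. Birgin, C. Floudas and J. Martínez, "Global minimization using an augmented Lagrangian method with variable lower-level constraints", *Math. Program.* 125, 2010.

[6] J. Bolte, S. Sabach and M. Teboulle, "Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence", *Math. Oper. Res.* 43, 2018.

[7] X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth, "An augmented Lagrangian method for optimization problems with structured geometric constraints", *Math. Program.* 199, 2023.

[8] P. Hoyer, "Non-negative sparse coding", *IEEE Workshop on Neural Networks for Signal Processing*, 2002.

[9] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[10] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming", *SIAM J. Control* 12, 1974.

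[11] H. Luo, X. Sun and D. Li, "On the convergence of augmented Lagrangian methods for constrained global optimization", *SIAM J. Optim.* 18, 2007.

[12] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming", *SIAM J. Control Optim.* 17, 1979.

[13] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems", *Math. Program.* 146, 2014.

[14] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization", *SIAM J. Optim.* 25, 2015.

[15] G. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Math. J.* 29, 1962.
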